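# SPURIOUS CYCLES OF INVERSE-STRONGLY ACCRETIVE MAPPINGS AT EVERY STEP SIZE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be an $\alpha$-inverse-strongly accretive mapping defined on the whole of a Banach space. If the space is 2-uniformly smooth and $\lambda>0$ is small, every periodic point of $I-\lambda A$ is a zero of $A$. We show that under weaker smoothness this can fail for all $\lambda$ at once. For each $1<q<4/3$ we construct a 2-uniformly convex and $q$-uniformly smooth renorming $E$ of $\ell_2$, arbitrarily close to the Hilbert norm, and a single $1$-inverse-strongly accretive mapping $A:E\to E$ with a unique zero, such that $I-\lambda A$ has a nonconstant periodic orbit for every $\lambda>0$. In every smooth Banach space, such an orbit has period at least $2(\alpha/\lambda)^2$. As an application, a scheme of Kang, Kwun and Qin fails in $E$ at every step size, for suitable admissible control sequences and starting point.

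*2020 Mathematics Subject Classification:* 47H06, 47J25, 46B03.

*Key words and phrases:* inverse-strongly accretive mapping, periodic point, uniformly smooth space, strict pseudo-contraction.

## 1. Introduction

Let $E$ be a real smooth Banach space with normalized duality mapping $J$, and let $F(T)$ stand for the fixed point set of a mapping $T$. A mapping $A:E\to E$ is called *$\alpha$-inverse-strongly accretive*, where $\alpha>0$, if

$$\langle Ax-Ay,J(x-y)\rangle\ge\alpha\|Ax-Ay\|^2,\quad\forall x,y\in E.\tag{1.1}$$

Such a mapping is $1/\alpha$-Lipschitz. Its zeros are usually approximated by means of the forward step $I-\lambda A$. Aoyama, Iiduka and Takahashi [1] showed that this step is nonexpansive for $0<\lambda\le\alpha/K^2$ when $E$ is 2-uniformly smooth with best smooth constant $K$.

In 2010, Kang, Kwun and Qin [9] studied a system of two variational inequalities. For one mapping on the whole space, the system becomes $y=x-\lambda Ax$, $x=y-\lambda Ay$. They had to show that it is solved only by zeros of $A$. We quote their result for the identity pseudo-contraction and without the endpoint value of $\lambda$.

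**Theorem 1.1.** ([9, Section 4]) *Let $E$ be uniformly convex and 2-uniformly smooth, let $A:E\to E$ satisfy (1.1), and let $V=(I-\lambda A)^2$ with $0<\lambda<\alpha/K^2$. Then $F(V)=A^{-1}(0)$. If this set is nonempty, the sequence*

$$x_1=u,\qquad x_{n+1}=\alpha_nu+\beta_nx_n+(1-\alpha_n-\beta_n)[\delta x_n+(1-\delta)Vx_n]\tag{1.2}$$

*converges strongly to a zero of $A$, provided that $0<\delta<1$, $\alpha_n,\beta_n\geq0$, $\alpha_n+\beta_n\le1$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $0<\liminf\beta_n\le\limsup\beta_n<1$.*

Under the same assumptions, their argument gives

$$F\big((I-\lambda A)^m\big)=A^{-1}(0)\tag{1.3}$$

for every $m\ge1$. For $m=2$, however, the constant $K$ is not needed. Their relation $2(x-y)=\lambda(Ax-Ay)$, see [9, (4.4)], yields (1.3) for all $\lambda<2\alpha$ in every smooth space. Call a nonconstant periodic orbit of $I-\lambda A$ a *spurious cycle*. We are led to the following question.

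*Is 2-uniform smoothness also irrelevant for longer cycles? That is, does a sufficiently small step always exclude spurious cycles?*

The constant-step convergence theorems known to us do not decide this. Those in $q$-uniformly smooth spaces, such as [13], rest on the inequality $\langle Ax-Ay,J_q(x-y)\rangle\ge\alpha\|Ax-Ay\|^q$, where $J_q(x)=\|x\|^{q-2}Jx$. For $q<2$ this is stronger than (1.1). Cholamjiak and Suantai [4] used an additional condition on the norm, and Sipoş [11] showed that a variant of it characterizes 2-uniform smoothness. The known counterexample to the Mann iteration in [3] concerns a Lipschitz pseudo-contraction that is not strict. Cycles have been used to rule out step sizes in Hilbert spaces [7], but there small forward steps are safe. Finally, the period bounds of Yorke [12] and of Busenberg, Fisher and Martelli [2] use only the Lipschitz constant, and give periods of order at least $\alpha/\lambda$.

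In this paper, we answer the question in the negative. For $1<q<4/3$, we construct a 2-uniformly convex and $q$-uniformly smooth space and one everywhere defined mapping which has a spurious cycle at every step size (Theorem 3.3). The building blocks are smooth, strongly accretive mappings on finite-dimensional spaces. We also prove that (1.3) holds in every smooth space when $\lambda<\alpha\sqrt{2/m}$ (Theorem 3.1). Thus each single period can be excluded by a step that is independent of the space, while no step excludes all periods.

## 2. Preliminaries

In a smooth space, $\langle h,Jx\rangle$ is the derivative of $\frac12\|\cdot\|^2$ at $x$ in the direction $h$. The space is *$q$-uniformly smooth* if $\|x+h\|+\|x-h\|\le2+C\|h\|^q$ whenever $\|x\|=1$. It is *2-uniformly convex* if $\|(x+y)/2\|\le1-c\|x-y\|^2$ for unit vectors $x,y$ and some $c>0$. A periodic orbit of a smooth mapping in finite dimensions is *hyperbolic* if the derivative of the iterate over one period has no eigenvalue of modulus one.

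Fix $1<q<2$ and $0<\varepsilon\le1/3$, and put $q'=q/(q-1)$. We write $|\cdot|$ for Hilbert norms. A nonnegative sublinear function $P$ on a Hilbert space is called *regular*, with constant $C$, if $P\le C|\cdot|$ and

$$P(x+h)^q+P(x-h)^q\le2P(x)^q+C|h|^q,\quad\forall x,h.\tag{2.1}$$

The Hilbert norm is regular. A regular equivalent norm is $q$-uniformly smooth. Part (c) of the next lemma is a version of the known stability of smoothness under $\ell_2$-sums [5].

**Lemma 2.1.** *The following functions are regular, with constants depending only on $q$ and on the constants of the data:*

(a) $\inf_{c\in\mathcal K}P(\cdot-c)$, *where $P$ is regular and $\mathcal K$ is a closed convex cone;*

(b) $(P_1^q+P_2^q)^{1/q}$, *where $P_1,P_2$ are regular;*

(c) $(\sum_kP_k(L_k\,\cdot)^2)^{1/2}$, *where the $P_k$ are regular with a common constant and the $L_k$ are linear with $\sum_k|L_kx|^2\le C|x|^2$.*

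*Proof.* For (a), apply (2.1) at $x-c$ and take the infimum over $c$. Part (b) follows by addition.

For (c), convexity of $t^q$ gives

$$t^2\le s^2+\tfrac2qs^{2-q}(t^q-s^q)+(t-s)^2,\quad s,t\ge0.$$

Hence each $P_k$ satisfies

$$P(x+h)^2+P(x-h)^2\le2P(x)^2+C\big(P(x)^{2-q}|h|^q+|h|^2\big).$$

By Hölder's inequality, the function in (c) satisfies an inequality of the same form. Concavity and subadditivity of $t^{q/2}$ then give (2.1). □

Let $X$ be a finite-dimensional space with a regular norm, $\mathcal K\subset X$ a closed convex cone, and $d=\operatorname{dist}(\cdot,\mathcal K)$. We denote by $\mathbb R\oplus_{\mathcal K}X$ the space $\mathbb R\times X$ normed by

$$\|(\xi,x)\|^2=\xi^2+\|x\|^2+P(\xi,x)^2+P(-\xi,-x)^2,\qquad P(\xi,x)=\big(\xi_+^q+\varepsilon^qd(x)^q\big)^{1/q}.\tag{2.2}$$

This norm is regular by Lemma 2.1. Since $\xi_+\le P(\xi,x)\le\xi_++\varepsilon\|x\|$, we have

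$$2\xi^2+\|x\|^2\le\|(\xi,x)\|^2\le(1+3\varepsilon)(2\xi^2+\|x\|^2).\tag{2.3}$$

**Lemma 2.2.** *Let $u=(\xi,x)\in\mathbb R\oplus_{\mathcal K}X$.*

(a) *We have $\langle(1,0),Ju\rangle=2\xi+\vartheta$, where $\xi\vartheta\ge0$ and $|\vartheta|\le\|x\|$.*

(b) *Let $S:X\to X$ be linear, with $e^{tS}\mathcal K\subset\mathcal K$ for $t\ge0$ and $\langle Sv,Jv\rangle\le-\tau\|v\|^2$ for all $v$, where $\tau>0$. Let $c\in\mathcal K$, and let $\ell\in X^*$ satisfy $\|\ell\|\le r$ and $\ell\le0$ on $\mathcal K$. Then*

$$\langle(\ell(x),Sx+\xi c),Ju\rangle\le\langle Sx,Jx\rangle+2\|c\|\,|\xi|\,\|x\|+\tau\Big(\frac{2r}{\varepsilon\tau}\Big)^{q'}\|u\|^2.$$

*Proof.* By symmetry we may assume $\xi\ge0$. Write $P=P(\xi,x)$ and $d=d(x)$. The left side of (a) is $\xi+P^{2-q}\xi^{q-1}$, and $\xi\le P^{2-q}\xi^{q-1}\le P\le\xi+\|x\|$. This proves (a).

For (b), note that $\ell(x)\le rd$ and $d(e^{tS}v)\le e^{-\tau t}d(v)$. Moreover, adding an element of $\mathcal K$ does not increase the distance to $\mathcal K$. So the one-sided derivatives of the distance satisfy

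$$d'(x;Sx+\xi c)\le-\tau d,\qquad d'(-x;-Sx-\xi c)\le\xi\|c\|.$$

Now differentiate one half of (2.2) in the direction $(\ell(x),Sx+\xi c)$. The second and fourth terms contribute at most $\langle Sx,Jx\rangle+2\|c\|\xi\|x\|$. The first and third contribute at most

$$P^{2-q}\big(2r\xi^{q-1}d-\tau\varepsilon^qd^q\big).$$

The bracket is positive only if $d<(2r/(\tau\varepsilon^q))^{q'-1}\xi$. It is therefore at most $\tau(2r/(\varepsilon\tau))^{q'}\xi^q$. Since $P^{2-q}\xi^q\le\|u\|^2$, the proof is complete. □

**Lemma 2.3.** (Nagumo [10]) *Let $\mathcal K$ be a closed convex subset of a finite-dimensional space and let $S$ be linear. If $\operatorname{dist}(x+tSx,\mathcal K)=o(t)$ as $t\downarrow0$ for every $x\in\mathcal K$, then $e^{tS}\mathcal K\subset\mathcal K$ for all $t\ge0$.*

## 3. Main results

We begin with the lower bound on the period. The idea of averaging differences over the cycle comes from [2].

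**Theorem 3.1.** *Let $E$ be a smooth Banach space and let $A:E\to E$ be $\alpha$-inverse-strongly accretive. If $0<\lambda<\alpha\sqrt{2/m}$, then $F((I-\lambda A)^m)=A^{-1}(0)$.*

*Proof.* Let $x_{t+1}=x_t-\lambda Ax_t$ be nonconstant and $m$-periodic, and put $a=\alpha/\lambda$. For $m$-periodic sequences write

$$\|y\|_2^2=\sum_{t=1}^m\|y_t\|^2,\qquad(Uy)_t=y_{t+1},\qquad\Delta=U-I.$$

Put $v=\Delta x\neq0$. The Lipschitz property gives $\|\Delta v\|_2\le\|v\|_2/a$.

Fix $0\le k<m$, and put $y=U^kx-x$ and $k^*=\min(k,m-k)$. By (1.1),

$$a\|\Delta y_t\|^2\le\langle y_t-y_{t+1},Jy_t\rangle.$$

Also $\sum_t\langle y_t-y_{t-1},Jy_t\rangle\ge\frac12\sum_t(\|y_t\|^2-\|y_{t-1}\|^2)=0$. Summing the first inequality over $t$ and adding the second, we get

$$a\|U^kv-v\|_2^2\le\|\Delta^2y\|_2\|y\|_2\le2\|\Delta v\|_2\cdot k^*\|v\|_2\le\frac{2k^*}a\|v\|_2^2.$$

The mean of $U^kv$ over $k$ is zero, and the mean of $k^*$ is at most $m/4$. Taking square roots and averaging gives $1\le\sqrt{m/2}/a$. This contradicts the assumption on $\lambda$. □

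The main work is the following finite-dimensional construction.

**Theorem 3.2.** *Let $1<q<4/3$, $0<\varepsilon\le1/3$ and $a>0$. There exist a finite-dimensional Hilbert space $(Z,|\cdot|)$, a norm $\|\cdot\|$ on $Z$ and a $C^\infty$ mapping $A:Z\to Z$ with the following properties.*

(a) *The norm is regular with a constant depending only on $q$, and $\|\cdot\|^2-|\cdot|^2$ is nonnegative and convex. For some Hilbert norm $\|\cdot\|_H$, we have $\|\cdot\|_H\le\|\cdot\|\le(1+3\varepsilon)\|\cdot\|_H$.*

(b) *In $(Z,\|\cdot\|)$, the mapping $A$ is $a$-inverse-strongly accretive and strongly accretive, and $A^{-1}(0)=\{0\}$.*

(c) *The mapping $I-A$ has a nonconstant hyperbolic periodic orbit.*

The mechanism is as follows. A slowly rotating variable $z\in\mathbb C$ serves as a clock and switches on a sequence of linear filters $w_j$. A differential equation would keep each filter inside a curved cone, where it has no effect on the other variables. The discrete iteration leaves the cone, and this sends a pulse to a variable $y_k$. The pulses sustain a wave running through $y_1,\dots,y_n$, and the wave pushes $z$ outwards. Two applications of (2.2) make this feedback compatible with (1.1).

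*Proof.* We choose, in this order, a small $\mu>0$, a large integer $N$ and a large integer $n$. Put

$$M=1/N,\qquad p=\mu M^{3/4}.$$

Since $q'>4$, we can fix $\iota>0$ with $q'(\frac12-2\iota)>2+\iota$. Put

$$\gamma=n^{-1/2},\quad\kappa=n^{2\iota-1/2},\quad m=16\lceil n^{1+\iota}\rceil,\quad\rho=\exp\Big(\frac{2\pi i}m-\frac{1+i}{mn}\Big)=1-\theta+i\delta,$$

with $\theta,\delta$ real. As $n\to\infty$, we have $\theta\sim1/(mn)$ and $\delta\sim2\pi/m$. Consequently,

$$|\rho-1|^2=o(\theta),\quad\kappa^{q'}=o(\theta),\quad\gamma=o(\kappa),\quad m\gamma=o(\kappa n),\quad\gamma\kappa n^2/m\to\infty.\tag{3.1}$$

In the rest of the proof, $C$ denotes absolute constants.

**Step 1. The space.** On $\mathbb R^3$, let $Be_1=e_2$, $Be_2=e_3$, $Be_3=0$, and put

$$D=\mu I-\tfrac12\mu(1-\mu)B,\qquad g(v_1,v_2,v_3)=v_1-\frac4\mu v_2+\frac8{\mu^2}v_3.$$

Let $\Omega$ be the closed convex cone generated by the vectors $e^{tB}e_1=(1,t,t^2/2)$, $t\ge0$. It contains $e_1$ and is invariant under $e^{-tD}$. Since $g(1,t,t^2/2)=(1-2t/\mu)^2$, we have $g\ge0$ on $\Omega$. Also $\|g\|\le9\mu^{-2}$.

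On the other hand, $I-D=(1-\mu)(I+\frac\mu2B)$, so

$$b_l:=g\big((I-D)^le_1\big)=(1-\mu)^l(l^2-3l+1),\quad l\ge0.\tag{3.2}$$

The last factor takes the values $1,-1,-1,1,5,\dots$. In particular, only $b_1$ and $b_2$ are negative.

Give $W=(\mathbb R^3)^N$ the Hilbert norm

$$|w|^2=N^{-1/2}\sum_{j=1}^N|w_j|^2+N^{1/2}\sum_{j=1}^N|w_j-w_{j+1}|^2,\qquad w_{N+1}=0.$$

Writing $|w_j|^2=\sum_{l\ge j}\langle w_l-w_{l+1},w_l+w_{l+1}\rangle$ shows that $|w_j|\le|w|$. If a sequence $t_j\in[0,1]$ is nonincreasing, or has only one nonzero term, then

$$|(pt_je_1)_{j=1}^N|\le p\sqrt3\,N^{1/4}\le2\mu\sqrt M.\tag{3.3}$$

Acting componentwise on $W$, the matrix $D$ satisfies $\langle Dw,w\rangle\ge\frac\mu2|w|^2$ and $\|D\|\le2\mu$.

Let $X$ be the $\ell_2$-sum of $n$ copies of $\mathbb R\oplus_{\Omega^N}W$. We write its points as $(y,w)$, with $y\in\mathbb R^n$ and $w=(w^1,\dots,w^n)\in W^n$. The $\mathbb R^3$-components of $w$ are numbered consecutively as $w_1,\dots,w_{nN}$, so that $w_j$ belongs to the block $k(j)=\lceil j/N\rceil$. Define the closed convex cone

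$$\mathcal K=\{(\eta,\omega)\in X:\eta_k+\operatorname{dist}(\omega^k,\Omega^N)\le0\text{ for all }k\}.$$

Finally, let $Z=\mathbb C\times X$, regarded as a real space, with

$$\|(\zeta,\nu)\|^2=2(\operatorname{Im}\zeta)^2+\|(\operatorname{Re}\zeta,\nu)\|^2_{\mathbb R\oplus_{\mathcal K}X}.$$

For $\nu=(\eta,\omega)$, put

$$|(\zeta,\nu)|^2=|\zeta|^2+|\eta|^2+|\omega|^2,\qquad\|(\zeta,\nu)\|_H^2=2|\zeta|^2+2|\eta|^2+|\omega|^2.$$

Property (a) follows from Lemma 2.1, (2.2) and (2.3).

**Step 2. The vector field.** Put $\chi(t)=\min(1,\max(0,t))$ and

$$h_k(y)=\chi(y_k-1),\qquad\varphi(t)=\chi\big(1-M\log(t/241)\big),\qquad G_k(y)=h_k(y)^2\varphi(|h(y)|),$$

with $\varphi(0)=1$. The function $\varphi$ is nonincreasing, equals $1$ on $[0,241]$, vanishes beyond $R_0=241e^N$, and satisfies $t|\varphi'(t)|\le M$.

Let $s_0<s_1<\dots<s_{nN}$ be numbers with consecutive gaps at least $1/\gamma$. They will be chosen in Step 5. Put

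$$\sigma_j(s)=\chi\Big(\frac{s-s_{j-1}}{s_j-s_{j-1}}\Big),\qquad f(s,y)=\kappa(|h(y)|-1)+\gamma\sum_{j=1}^{nN}G_{k(j)}(y)(1-\sigma_j(s)).$$

With $s=\operatorname{Re}z$ and the convention $y_0=4$, define $\Phi:Z\to Z$ by

$$\begin{cases}\Phi^z=(\rho-1)z+f(s,y),\\ \Phi^y_k=-My_k+\frac M2y_{k-1}+120M\max\limits_{k(j)=k}\chi\big(-4g(w_j)/p-1\big),\\ \Phi^w_j=-Dw_j+pG_{k(j)}(y)\sigma_j(s)e_1.\end{cases}\tag{3.4}$$

This mapping is locally Lipschitz. Let $L$ be its derivative at an almost arbitrary point, that is, off a suitable null set. For $u=(\zeta,\nu)$, $\nu=(\eta,\omega)$ and $\xi=\operatorname{Re}\zeta$, we have

$$Lu=\big((\rho-1)\zeta-\gamma\beta\xi+\ell(\nu),\ S\nu+\xi c\big).\tag{3.5}$$

The terms of (3.5) have the following properties.

First, $\beta=\sum_jG_{k(j)}\sigma_j'(s)$ has at most one nonzero term, so $0\le\beta\le\gamma$. The vector $c$ has zero $y$-component and $w$-components $pG_{k(j)}\sigma_j'(s)e_1$. Thus $c\in\mathcal K$, and $\|c\|\le C\mu\sqrt M\beta$ by (3.3).

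Second, the Jacobian of $G$ is $\operatorname{diag}(\Lambda_k)-\Gamma$, where

$$0\le\Lambda_k\le2h_k\varphi(|h|),\qquad\Gamma_{kl}=h_k^2\,|\varphi'(|h|)|\,\partial_l|h|\ge0.$$

Since $h_k^2\le h_k$ and $|\nabla|h||\le1$, we have $\|\Gamma\|\le M$. For large $n$, it follows from $\gamma=o(\kappa)$ that

$$\partial_{y_l}f\ge(\kappa-\gamma NMR_0)\,\partial_l|h|\ge0,\qquad|\nabla_yf|\le\kappa+3\gamma NR_0\le2\kappa.$$

Hence $\ell(\nu)=\nabla_yf\cdot\eta$ is nonpositive on $\mathcal K$ and has norm at most $2\kappa$.

Third, with $\eta_0=0$, the $k$th block of $S\nu$ is

$$\Big(-M\eta_k+\tfrac M2\eta_{k-1}+\ell_k(\omega^k),\ -D\omega^k+\big(\Lambda_k\eta_k-(\Gamma\eta)_k\big)c_k\Big).\tag{3.6}$$

Here $c_k=(p\sigma_j(s)e_1)_{k(j)=k}\in\Omega^N$, and $|c_k|\le2\mu\sqrt M$ by (3.3). The functional $\ell_k$ is a nonpositive multiple of $g(\omega_j)$ for one $j$ in the block. Thus $\ell_k\le0$ on $\Omega^N$, and

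$$\|\ell_k\|\le r:=4320\,\mu^{-3}M^{1/4}.$$

**Step 3. Estimates for $S$.** Put $Q(\nu)=M|\eta|^2+\mu|\omega|^2$. We claim that, for small $\mu$ and then large $N$, independently of $n$,

$$\langle S\nu,J\nu\rangle\le-\tfrac13Q(\nu),\qquad\|S\nu\|^2\le C\mu Q(\nu),\qquad e^{tS}\mathcal K\subset\mathcal K\quad(t\ge0).\tag{3.7}$$

Split (3.6) into the three vectors

$$\big(\ell_k(\omega^k),-D\omega^k+\eta_k\Lambda_kc_k\big),\qquad\big(-M\eta_k+\tfrac M2\eta_{k-1},0\big),\qquad\big(0,-(\Gamma\eta)_kc_k\big).$$

Apply Lemma 2.2(b) with $\tau=\mu/2$ to the first, Lemma 2.2(a) to the second, and the norm bound to the third. Summing over $k$, and assuming $\sqrt M\le\mu$, gives

$$\langle S\nu,J\nu\rangle\le-M|\eta|^2-\frac\mu2|\omega|^2+9\mu\sqrt M|\eta||\omega|+\Big[\frac\mu2\Big(\frac{4r}{\varepsilon\mu}\Big)^{q'}+CM^{3/2}\Big]\|\nu\|^2.$$

The mixed term is at most $5\sqrt\mu\,Q(\nu)$. Since $q'>4$, the square bracket is $o(M)$ as $N\to\infty$. Also $M\|\nu\|^2\le CQ(\nu)$. This proves the first claim. The second follows directly from (3.6) once $r\le\mu$.

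For the third, put $\phi_k(\nu)=\eta_k+\operatorname{dist}(\omega^k,\Omega^N)$ and take $\nu\in\mathcal K$. Then $\eta\le0$, so $-(\Gamma\eta)_kc_k\in\Omega^N$. If $\phi_k(\nu)=0$, the distance in $\phi_k$ equals $|\eta_k|$. For large $N$, we then have

$$\phi_k'(\nu;S\nu)\le\Big(M+r-\frac\mu2+4\mu\sqrt M\Big)|\eta_k|\le0.$$

Hence $\sum_k\phi_k(\nu+tS\nu)_+=o(t)$. By lowering the coordinates $\eta_k$, we see that $\operatorname{dist}(\nu+tS\nu,\mathcal K)=o(t)$. Lemma 2.3 now proves the third claim.

**Step 4. Estimates for $L$.** From now on $\mu$ and $N$ are fixed, and the symbols $o$, $O$, $\asymp$ refer to $n\to\infty$. Put

$$\mathcal Q(u)=\theta|\zeta|^2+\gamma\beta\xi^2+Q(\nu).$$

For large $n$, we have $\theta\|u\|^2\le C\mathcal Q(u)$. By Lemma 2.2(a),

$$\langle((\rho-1)\zeta-\gamma\beta\xi,0),Ju\rangle\le-2\theta|\zeta|^2-2\gamma\beta\xi^2+\delta|\zeta|\|\nu\|.$$

In view of (3.7), Lemma 2.2(b) applies to the rest of (3.5), with $\tau=M/C$ and with $2\kappa$ in place of $r$. Its last term is $O(\kappa^{q'})\|u\|^2$. Therefore, by (3.1),

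$$\langle Lu,Ju\rangle\le-\tfrac13\mathcal Q(u)+\delta|\zeta|\|\nu\|+C\mu\sqrt M\beta|\xi|\|\nu\|+o(\theta)\|u\|^2.$$

Since $\delta^2=o(\theta)$, the second term is $o(1)\mathcal Q(u)$, and so is the fourth. Since $\beta^2\le\gamma\beta$ and $M\|\nu\|^2\le CQ(\nu)$, the third is at most $C\mu\mathcal Q(u)$. For small $\mu$ and large $n$, we conclude that $\langle Lu,Ju\rangle\le-\frac14\mathcal Q(u)$.

Moreover, (3.1), (3.5) and (3.7) give $\|Lu\|^2\le C\mu\mathcal Q(u)$ for large $n$. Thus, if $\mu$ was chosen small in terms of $a$, there is $b>0$ such that, almost everywhere,

$$\langle-Lu,Ju\rangle\ge a\|Lu\|^2+b\|u\|^2,\quad\forall u\in Z.\tag{3.8}$$

In particular, $\Phi$ is globally Lipschitz. All these estimates are uniform in the choice of the numbers $s_j$.

**Step 5. A periodic orbit of $I+\Phi$.** We construct its $y$-, $z$- and $w$-components in turn.

*The component $y$.* Let $\pi_k(t)=1$ if $t\equiv j+3\pmod m$ for some $j$ with $k(j)=k$, and let $\pi_k(t)=0$ otherwise. Let $y(t)$ be the $m$-periodic solution of

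$$y_k(t+1)=(1-M)y_k(t)+\tfrac M2y_{k-1}(t)+120M\pi_k(t),\qquad y_0=4.\tag{3.9}$$

The matrix of this recursion is nonnegative and has Euclidean norm at most $1-M/2$. Without the pulses $\pi_k$, its equilibrium is $\bar y_k=2^{2-k}$. At most one pulse occurs at each time. Hence $y(t)\ge\bar y$ and $|y(t)-\bar y|\le240$. Furthermore,

$$|y(t)-\bar y|\le240(1-M/2)^{t-nN-4},\quad nN+4\le t\le m.\tag{3.10}$$

Since $h(\bar y)=(1,0,\dots,0)$, we have $h_1(y(t))=1$ and

$$1\le|h(y(t))|\le1+|y(t)-\bar y|\le241.$$

Therefore $G_k(y(t))=h_k(y(t))^2$. By (3.9), this quantity changes by at most $CM$ in one step.

Next, we claim that

$$G_k(y(t))=1\quad\text{for }(k-1)N<t\le kN+3.\tag{3.11}$$

This is clear for $k=1$. For $k\ge2$, consider the pairs $(k-2)N+4\le t_1<t_2\le(k-1)N$. The pulse received by $y_{k-1}$ at time $t_1$, and passed on to $y_k$ at time $t_2$, contributes

$$60M^2(1-M)^{t-t_1-2}\ge6M^2$$

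to $y_k(t)$ when $N$ is large. Hence $y_k(t)\ge6M^2\binom{N-3}2\ge2$, which proves (3.11).

*The component $z$.* Put $\bar f_t=\kappa(|h(y(t))|-1)\in[0,240\kappa]$ and $\Sigma=\sum_{t=1}^m\bar f_t$. By (3.11), $\bar f_t\ge(\sqrt2-1)\kappa$ for $N<t\le nN$. By (3.10), the terms with $nN<t\le m$ add up to $O(\kappa)$. Thus $\Sigma\asymp\kappa n$.

Let $\mathcal B$ be the cube of $m$-periodic sequences $v=(v_t)$ with $0\le v_t\le241^2\gamma N$. For $v\in\mathcal B$, the $m$-periodic solution of $z(t+1)=\rho z(t)+\bar f_t+v_t$ is

$$z(t)=\frac1{1-\rho^m}\sum_{l=0}^{m-1}\rho^l(\bar f_{t-1-l}+v_{t-1-l}).$$

Here $1-\rho^m\sim(1+i)/n$ and $\rho^l=e^{2\pi il/m}+O(1/n)$. By (3.1), $\sum_{t=1}^mv_t=o(\Sigma)$. Also $nN=o(m)$. It follows that, uniformly in $t$ and $v$,

$$z(t)=R\big(e^{i\phi_t}+o(1)\big),\qquad R=\frac{n\Sigma}{\sqrt2},\qquad\phi_t=\frac{2\pi t}m-\frac\pi4.$$

Since $\bar f_t+v_t=o(R/m)$, the sequence $s(t)=\operatorname{Re}z(t)$ satisfies

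$$s(t)=R(\cos\phi_t+o(1)),\qquad s(t+1)-s(t)=-\frac{2\pi R}m(\sin\phi_t+o(1)).\tag{3.12}$$

Set $s_j=s(j)$ for $0\le j\le nN$. These numbers equal $R(2^{-1/2}+o(1))$. Their gaps are $\asymp\kappa n^2/m$, and so exceed $1/\gamma$ by (3.1). With the corresponding functions $\sigma_j$, define

$$v'_t=\gamma\sum_jG_{k(j)}(y(t))\big(1-\sigma_j(s(t))\big).$$

The mapping $v\mapsto v'$ is continuous, and it sends $\mathcal B$ into itself because $0\le v'_t\le\gamma N|h(y(t))|^2$. By Brouwer's theorem, it has a fixed point. Choose this fixed point, and use the resulting numbers $s_j$ in (3.4). Then

$$z(t+1)=\rho z(t)+f(s(t),y(t)).$$

By (3.12), $s(t)$ increases on $[-m/8,m/16]$, exceeds $s_{nN}$ on $[m/16,3m/16]$, and decreases on $[3m/16,m/2]$. It is less than $s_0$ on $[-m/2,-m/8]$ and on $[3m/8,m/2]$. Hence, on $[-m/2,m/2]$, the sequence $\sigma_j(s(t))$ has the following behavior:

- it vanishes for $t<j$ and for $t\ge3m/8$;
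- it equals $1$ for $j\le t\le m/8$;
- it is nonincreasing for $t\ge j$.

*The component $w$.* Put $\psi_j(t)=G_{k(j)}(y(t))\sigma_j(s(t))\in[0,1]$ and

$$w_j(t)=p\sum_{l\ge0}\psi_j(t-1-l)(I-D)^le_1.$$

This sequence is $m$-periodic and satisfies $w_j(t+1)=(I-D)w_j(t)+p\psi_j(t)e_1$. By (3.2),

$$g_j(t):=g(w_j(t))/p=\sum_{l\ge0}b_l\psi_j(t-1-l).$$

By (3.11), $\psi_j(t)=1$ for $j\le t\le j+3$. Recall that only $b_1$ and $b_2$ are negative. For $-m/2<t\le m/2$ there are five cases.

1. If $t\le j+1$, then $\psi_j(t-2)=\psi_j(t-3)=0$, so $g_j(t)\ge0$.
2. If $t=j+2$, then $g_j(t)\ge b_0+b_1=\mu>0$.
3. If $t=j+3$, then $g_j(t)\le b_0+b_1+b_2+\sum_{l>m/2}b_l=\mu-(1-\mu)^2+o(1)\le-\frac12$.
4. If $t=j+4$, then $g_j(t)\ge b_0+b_1+b_2+b_3=\mu-\mu(1-\mu)^2>0$.
5. If $t\ge j+5$, then $\psi_j(t-2)$ and $\psi_j(t-3)$ are at most $\psi_j(t-5)+CM$. Since $b_4\ge2$ and $b_1,b_2\ge-1$, we get $g_j(t)\ge-CM\ge-\frac14$.

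Thus $\chi(-4g_j(t)-1)$ equals $1$ if $t\equiv j+3\pmod m$, and equals $0$ otherwise. The maximum in (3.4) is therefore exactly $\pi_k(t)$. Consequently, $x(t)=(z(t),y(t),w(t))$ is a periodic orbit of $I+\Phi$. It is nonconstant by (3.12).

**Step 6. Smoothing.** The linear mappings $L$ satisfying (3.8) form a closed convex set. Hence any mollification $\Phi_1$ of $\Phi$ satisfies (3.8) everywhere.

Fix a smooth cutoff $\Psi$ which equals $1$ near $0$ and whose translates to the distinct points of the orbit have disjoint supports. Summing over these points, put

$$\Phi_2=\Phi_1+\sum_t\Psi(\cdot-x(t))\,(\Phi-\Phi_1)(x(t)).$$

For a small number $\tau>0$, put

$$\Phi_3(x)=\Phi_2(x)+\tau\Psi(x-x(0))\big(I+\Phi_2'(x(0))\big)(x-x(0)).$$

Then $x(t)$ is still an orbit of $I+\Phi_3$. The last correction multiplies the derivative of the iterate over the least period by $1+\tau$. So the orbit is hyperbolic for all but finitely many $\tau$.

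If the mollification is fine enough and $\tau$ is small, $\Phi_3'$ is uniformly close to $\Phi_1'$. It then satisfies (3.8) with $b/2$ in place of $b$. Put $A=-\Phi_3$. Averaging the derivative over a segment and using convexity again, we obtain

$$\langle Ax-Ax',J(x-x')\rangle\ge a\|Ax-Ax'\|^2+\tfrac b2\|x-x'\|^2.$$

The flow of $\dot x=-Ax$ consists of commuting strict contractions, so $A$ has exactly one zero. After a translation this zero is the origin, and (b) and (c) hold. □

We can now answer the question of the introduction.

**Theorem 3.3.** *Let $1<q<4/3$ and $\varepsilon>0$. There is a norm $\|\cdot\|$ on $\ell_2$, with $|\cdot|\le\|\cdot\|\le(1+\varepsilon)|\cdot|$, such that $E=(\ell_2,\|\cdot\|)$ has the following properties.*

(a) *$E$ is 2-uniformly convex and $q$-uniformly smooth.*

(b) *There is a $1$-inverse-strongly accretive mapping $A:E\to E$, with $A^{-1}(0)=\{0\}$, such that for every $\lambda>0$ there is an $m\geq2$ with*

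$$F\big((I-\lambda A)^m\big)\ne A^{-1}(0).$$

*Proof.* We may assume $\varepsilon\le1$. Given $\lambda_0>0$, apply Theorem 3.2 with $a=1/\lambda_0$ and with $\varepsilon/3$ in place of $\varepsilon$. Divide the resulting mapping by $\lambda_0$. This gives a $1$-inverse-strongly accretive mapping whose forward step of size $\lambda_0$ has a nonconstant hyperbolic periodic orbit. By the implicit function theorem, such an orbit exists for all step sizes in an open interval containing $\lambda_0$.

Countably many of these intervals cover $(0,\infty)$. Let $A_k:Z_k\to Z_k$, $k\geq1$, be the corresponding mappings, and put

$$E=\Big(\sum_kZ_k\Big)_{\ell_2},\qquad A(x_k)_k=(A_kx_k)_k.$$

Each $A_k$ is nonexpansive and vanishes exactly at $0$. Hence $A$ is well defined and $A^{-1}(0)=\{0\}$. The duality mapping of $E$ acts coordinatewise, so $A$ satisfies (1.1) with $\alpha=1$. Each $Z_k$ is invariant under $A$, and (b) follows.

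The $\ell_2$-sum of the norms $\|\cdot\|_H$ identifies $E$ with $\ell_2$ and gives the asserted bounds. By Lemma 2.1(c), the norm of $E$ is regular, and hence $q$-uniformly smooth. Finally, summing the convexity statement of Theorem 3.2(a) gives

$$\Big\|\frac{x+y}2\Big\|^2\le\frac{\|x\|^2+\|y\|^2}2-c\|x-y\|^2$$

with an absolute constant $c>0$. Thus $E$ is 2-uniformly convex. □

**Remark 3.1.** We do not know whether the bound $q<4/3$ is optimal, or whether a mapping as in Theorem 3.3(b) exists on the whole of $L^p$ for some $1<p<2$. In particular, we make no claim about the question on $L^p$ in [9, Remark 3.1].

## 4. Applications

In this section, $E$ and $A$ are those of Theorem 3.3. Hyperbolicity allows the cycles to survive the perturbations in (1.2).

**Theorem 4.1.** *For every $\lambda>0$ there is $\tau\in(0,1/2)$ with the following property. Whenever $\alpha_n,\beta_n,\delta\in[0,\tau]$ for all $n$, there is $u\in E$ such that the sequence (1.2) stays in a finite-dimensional subspace and satisfies $\inf_n\|Ax_n\|>0$. In particular, it does not converge, even weakly, to the zero of $A$.*

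*Proof.* We work in a summand $Z_k$ containing a nonconstant hyperbolic periodic orbit $x(t)$ of $I-\lambda A$. Put $p_n=x(2n)$ for $n\in\mathbb Z$. Then $p_{n+1}=Vp_n$ and $Ap_n\ne0$.

Consider the operator

$$(\mathcal L\xi)_n=\xi_{n+1}-V'(p_n)\xi_n$$

on $\ell_\infty(\mathbb Z;Z_k)$. It is invertible. Indeed, sampling once per period reduces the equation $\mathcal L\xi=\eta$ to the inversion of $U-\Pi$, where $U$ is the shift and $\Pi$ is a matrix with no eigenvalue on the unit circle.

Put $x_n=p_n+\xi_n$ and $u=p_1+\xi_1$. For $n\le0$, extend the recursion (1.2) by $x_{n+1}=Vx_n$. The extended recursion has the form $\mathcal L\xi=\mathcal N(\xi)$. Since $V$ is smooth on $Z_k$, the mapping $\mathcal N$ has Lipschitz constant $O(r+\tau)$ on the ball of radius $r\le1$, and $\|\mathcal N(0)\|=O(\tau)$.

Choose first $r$ and then $\tau$ small. Then $\mathcal L^{-1}\mathcal N$ is a contraction of this ball into itself. Its fixed point gives a solution of (1.2) with $\|x_n-p_n\|\le r$ for all $n$. Taking also $r<\min_n\|Ap_n\|$ gives $\inf_n\|Ax_n\|>0$. Finally, weak and strong convergence coincide in $Z_k$. □

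The choice $\alpha_n=\tau/n$, $\beta_n=\delta=\tau$ satisfies all the control conditions of Theorem 1.1. Thus 2-uniform smoothness in that theorem cannot be replaced by $q$-uniform smoothness with $q<4/3$, however the step size is restricted.

Our last application concerns strict pseudo-contractions. Recall that $T$ is such a mapping if $I-T$ is inverse-strongly accretive. In a 2-uniformly smooth space, $T_a=(1-a)I+aT$ is nonexpansive for small $a>0$; see [9, Lemma 2.7]. Without that hypothesis, even a change of norm need not restore this property.

**Corollary 4.2.** *The strict pseudo-contraction $T=I-A$ of $E$ has a unique fixed point, and for every $a\in(0,1)$:*

(a) *the Mann iteration $x_{n+1}=T_ax_n$ has a nonconstant periodic orbit;*

(b) *$T_a$ is not nonexpansive for any equivalent norm on $E$.*

*Proof.* Since $T_a=I-aA$, part (a) follows from Theorem 3.3. Suppose that $T_a$ is nonexpansive for an equivalent norm. By Ishikawa's theorem [8] (see also [6]), every bounded orbit of $\frac12(I+T_a)=T_{a/2}$ then satisfies $\|x_{n+1}-x_n\|\to0$. This contradicts (a) applied to $a/2$. □
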